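# On Hölder Calmness of Minimizing Sets beyond the Order $1/\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer proved that growth of order $\kappa$ makes the argmin mapping of a parametric program calm of order $1/\kappa$, if the objective is locally Lipschitz and the feasible set mapping is calm and Lipschitz lower semicontinuous. We prove an estimate which contains this theorem and can give higher orders for smooth objectives. Minima need not be isolated. For $C^{1,1}$ objectives, $\kappa\ge2$ and $q\le1/(\kappa-1)$, we characterize the closed-valued feasible set mappings for which $q$-order calmness holds uniformly over objectives with common smoothness and growth constants. Every $q\in[1/\kappa,1/(\kappa-1)]$ occurs as the best uniform order. For $C^{1,1}$ nonlinear programs under the Mangasarian–Fromovitz condition we obtain the order $1/(\kappa-1)$, provided that all nearby active index sets are index sets of faces of the linearized cone. In this setting the face condition is weaker than constant rank. For right-hand side perturbations it is also necessary for uniform calmness of that order.

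**Keywords.** Parametric optimization, non-isolated minima, growth conditions, Hölder calmness, constraint qualifications.

**Mathematics Subject Classification.** 49J53, 49K40, 90C30, 90C31.

## 1 Introduction

Let $(T,d)$ be a metric space with a reference point $\bar t$, and write $|t|:=d(t,\bar t)$. We consider the problems

$$P(t):\quad f(x,t)\to\min_x\quad\text{s.t.}\quad x\in M(t),\tag{1.1}$$

where each $M(t)\subset\mathbb R^n$ is closed and each $f(\cdot,t)$ is continuous. Let $\Psi(t)$ be the set of global minimizers of $P(t)$, and put $S:=\Psi(\bar t)$. The mapping $\Psi$ is *$q$-order calm* at $(\bar t,\bar x)$, where $\bar x\in S$, if there are $\varepsilon,\varrho>0$ with

$$\operatorname{dist}(x,S)\le\varrho|t|^q\quad\text{whenever }|t|\le\varepsilon,\ x\in\Psi(t)\cap B(\bar x,\varepsilon).\tag{1.2}$$

Our starting point is the following theorem of Klatte and Kummer [12, Thm. 1], which refines results of Alt [1] and Klatte [11]. Suppose that $f$ is locally Lipschitz, $M$ is closed, and $M$ is calm and Lipschitz lower semicontinuous (l.s.c.) at $(\bar t,\bar x)$. If $f(\cdot,\bar t)$ has local growth of order $\kappa\ge1$ with respect to $S$, then $\Psi$ is calm of order $1/\kappa$. Related results are given in [3, Prop. 4.41], [9] and [13].

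Higher orders are known in special situations. For a fixed feasible set and Lipschitz-small perturbations of the objective, the argument of [3, Prop. 4.32] gives the order $1/(\kappa-1)$. At strict minimizers, this order under tilt perturbations even characterizes growth [6]. For moving constraints and non-isolated minima, quadratic growth implies proper calmness ($q=1$) under the linear independence constraint qualification (LICQ), see [11, Thm. 3.3] and the similar results in [17] and [3, §4.9.3]. For isolated minima, LICQ can be relaxed if stronger second-order conditions are imposed [9, 15]. Under the Mangasarian–Fromovitz condition (MFCQ) and quadratic growth alone, square-root behavior is classical [8].

In this paper we ask which feasible set mappings admit which order. Theorem 1 bounds $\operatorname{dist}^\kappa(x,S)$ by a gap function that depends only on $M$, and it contains [12, Thm. 1]. Theorem 2 shows that the resulting condition on $M$ is necessary and sufficient when (1.2) is required uniformly over classes of objectives.

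For $C^{1,1}$ nonlinear programs under MFCQ and $\kappa\ge2$, Theorem 3 raises the order from $1/\kappa$ to $1/(\kappa-1)$ under a condition on active index sets. For $\kappa=2$ this replaces LICQ in the calmness result quoted above. For right-hand side perturbations we prove two converses. At strict minimizers the worst-case order is either $1/\kappa$ or $1/(\kappa-1)$ (Theorem 4). Moreover, the index set condition is necessary for the uniform order $1/(\kappa-1)$ (Theorem 5).

Section 2 introduces the classes of objectives and the gap function. Section 3 treats the model (1.1), and Section 4 treats nonlinear programs.

## 2 Notation and Preliminaries

The norm is Euclidean, $B(x,r)$ is the closed ball, and $0^0:=1$. We fix $\bar x\in M(\bar t)$ and numbers

$$1\le p\le2,\qquad\kappa\ge p,\qquad q^*:=\frac1{\kappa+1-p}.$$

The number $p$ measures the smoothness of the objective. The main cases are $p=1$, where $q^*=1/\kappa$, and $p=2$, where $q^*=1/(\kappa-1)$.

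For $p>1$, a function $F$ is *$p$-smooth* on a ball $U$ with constant $L$ if $F':=\nabla F$ exists and satisfies $\|F'(x)\|\le L$ and $\|F'(x)-F'(y)\|\le L\|x-y\|^{p-1}$ on $U$. For $p=1$ the term means that $F$ is $L$-Lipschitz on $U$, and we put $F':=0$. In both cases

$$|F(y)-F(x)-\langle F'(x),y-x\rangle|\le L\|y-x\|^p\quad\forall x,y\in U.\tag{2.1}$$

Given $L,c>0$ and $\rho\in(0,1]$, put $U=B(\bar x,\rho)$. The *class* $\mathcal F(L,c,\rho)$ consists of all objectives $f$ with the following properties.

- **(F1)** $F:=f(\cdot,\bar t)$ is $p$-smooth on $U$ with constant $L$.
- **(F2)** For $|t|\le\rho$, the function $e_t:=f(\cdot,t)-F$ satisfies $|e_t(x)-e_t(y)|\le L|t|\,\|x-y\|^{p-1}$ on $U$.
- **(F3)** $S\neq\emptyset$, and $F(y)\ge F(s)+c\operatorname{dist}^\kappa(y,S)$ for all $s\in S$ and $y\in M(\bar t)\cap U$.

We call $f$ *admissible* if it lies in some class. Condition (F3) is the growth condition of [12]. Conditions (F1) and (F2) hold with $p=1$ if $f$ is Lipschitz near $(\bar x,\bar t)$, and with $p=2$ if $\nabla_xf$ is Lipschitz there.

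We call $M$ *$q$-stable* if for each class there are $\varepsilon,\varrho>0$ such that (1.2) holds for all $f$ in the class with $S\cap B(\bar x,\varepsilon)\ne\emptyset$. In that case $\Psi$ is $q$-order calm at $(\bar t,\bar x)$ for every admissible $f$ with $\bar x\in S$.

Fix any $\nu\in(0,1]$. For $X\ne\emptyset$ and $\|v\|\le\nu$, the number

$$\omega(X;x,v):=\inf_{y\in X}\{\langle v,y-x\rangle+\|y-x\|^p\}$$

is finite. For $p=2$ this is, up to sign and scaling, the expression in Fukushima's regularized gap function [7]. For $x\in M(t)$ and $s\in M(\bar t)$, define the *gap*

$$G_t(x,s):=\sup\big\{\omega(M(\bar t);x,v)+\omega(M(t);s,w)\ \big|\ \|v\|,\|w\|\le\nu,\ \|v-w\|\le\|x-s\|^{p-1}\big\}.$$

**Lemma 1.** *(a) For all $y\in M(\bar t)$ and $u\in M(t)$,*

$$G_t(x,s)\le\|y+u-x-s\|+\|x-s\|^{p-1}\|u-s\|+\|y-x\|^p+\|u-s\|^p.$$

*(b) Let $F$ satisfy (F1), let $0<\gamma L\le\min\{\nu,\rho/4\}$, and let $x\in B(\bar x,\rho/2)$. Then*

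$$\omega(X;x,\gamma F'(x))\ge\min\Big\{\frac{\rho^2}8,\ \inf_{y\in X\cap U}\Big[\gamma(F(y)-F(x))+\tfrac12\|y-x\|^p\Big]\Big\}.$$

*Proof.* Part (a) follows from the identity

$$\langle v,y-x\rangle+\langle w,u-s\rangle=\langle v,y+u-x-s\rangle+\langle w-v,u-s\rangle.$$

In (b), points $y\in U$ are covered by (2.1). If $y\notin U$, then $\|y-x\|^{p-1}\ge\rho/2\ge2\|\gamma F'(x)\|$. Hence the expression defining $\omega$ is at least $\frac12\|y-x\|^p\ge\rho^2/8$. $\square$

Finally, we fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$ and support in $B(0,1/4)$. We write $\chi_{x,r}(y):=\chi((y-x)/r)$, and $\mathbf e_j$ denotes the $j$-th unit vector.

## 3 Hölder Calmness under a Gap Condition

In this section we first prove an estimate that needs no regularity of $M$. We then show that the condition on $M$ to which it leads is exact.

**Theorem 1.** *Consider the model (1.1). For each class $\mathcal F(L,c,\rho)$ there are $\varepsilon,C>0$ such that*

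$$\operatorname{dist}^\kappa(x,S)\le C\big(G_t(x,s)+|t|\,\|x-s\|^{p-1}+|t|^p\big)\tag{3.1}$$

*for all $f$ in the class, $|t|\le\varepsilon$, $x\in\Psi(t)\cap B(\bar x,\varepsilon)$ and $s\in S\cap B(\bar x,\varepsilon)$.*

*Proof.* Let $\varepsilon\le\rho/2$ and $\gamma=\min\{\nu,\rho/4\}/L$. The vectors $v=\gamma F'(x)$ and $w=\gamma F'(s)$ are allowed in the definition of $G_t(x,s)$.

For $y\in M(\bar t)\cap U$ we have $\|y-x\|^p\ge2^{p-\kappa}\|y-x\|^\kappa$ and $\operatorname{dist}(x,S)\le\operatorname{dist}(y,S)+\|y-x\|$. So (F3) gives a constant $c'>0$, depending only on the class, with

$$\gamma(F(y)-F(x))+\tfrac12\|y-x\|^p\ge\gamma(F(s)-F(x))+c'\operatorname{dist}^\kappa(x,S).\tag{3.2}$$

For $u\in M(t)\cap U$, the inequality $f(u,t)\ge f(x,t)$ and (F2) give

$$F(x)-F(u)\le L|t|\,\|u-x\|^{p-1}\le L\big(|t|\,\|x-s\|^{p-1}+|t|^p+\|u-s\|^p\big).$$

Since $\gamma L\le1/2$, it follows that

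$$\gamma(F(u)-F(s))+\tfrac12\|u-s\|^p\ge\gamma(F(x)-F(s))-|t|\,\|x-s\|^{p-1}-|t|^p.\tag{3.3}$$

For small $\varepsilon$, depending only on the class, the right-hand sides of (3.2) and (3.3) are at most $\rho^2/8$. By Lemma 1(b), they are then lower bounds for $\omega(M(\bar t);x,v)$ and $\omega(M(t);s,w)$, respectively. Adding them gives (3.1) with $C=1/c'$. $\square$

**Note.** Theorem 1 contains [12, Thm. 1]. Take $p=1$ and $s=\bar x$, and let $x\in\Psi(t)$ be near $\bar x$. Calmness of $M$ provides $y\in M(\bar t)$ with $\|y-x\|=O(|t|)$. The Lipschitz l.s.c. property provides $u\in M(t)$ with $\|u-\bar x\|=O(|t|)$. Lemma 1(a) and (3.1) then give $\operatorname{dist}^\kappa(x,S)=O(|t|)$. $\diamond$

**Theorem 2.** *Let $0<q\le q^*$. A closed-valued mapping $M$ is $q$-stable if and only if*

$$\limsup_{k\to\infty}\ r_k^{-\kappa}\,G_{t_k}(x_k,s_k)\le0\tag{3.4}$$

*holds for all sequences $t_k\to\bar t$, $M(t_k)\ni x_k\to\bar x$ and $M(\bar t)\ni s_k\to\bar x$ with $r_k:=\|x_k-s_k\|>0$ and $|t_k|^q=o(r_k)$. In particular, this condition does not depend on $\nu$.*

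*Proof. Sufficiency.* Suppose that $M$ is not $q$-stable. Then some class contains objectives $f_k$ for which there are $t_k\to\bar t$ and $x_k\in\Psi_k(t_k)$ with

$$x_k\to\bar x,\qquad\operatorname{dist}(\bar x,S_k)\to0,\qquad r_k:=\operatorname{dist}(x_k,S_k)>k|t_k|^q.$$

Let $s_k\in S_k$ be nearest to $x_k$, so that $s_k\to\bar x$. Since $q\le q^*$, we have $|t_k|=o(r_k^{\kappa+1-p})$. Therefore

$$|t_k|=o(r_k)\quad\text{and}\quad|t_k|r_k^{p-1}+|t_k|^p=o(r_k^\kappa).\tag{3.5}$$

By (3.1), condition (3.4) fails.

*Necessity.* Suppose that (3.4) fails. We pass to a subsequence and omit the index $k$. There are a fixed $\eta>0$ and allowed vectors $v,w$ such that

$$a:=\omega(M(\bar t);x,v)\quad\text{and}\quad b:=\omega(M(t);s,w)\quad\text{satisfy}\quad a+b\ge\eta r^\kappa.$$

We shall construct an objective whose minimizer jumps from near $s$ to near $x$. Put

$$Q_1(y)=\langle v,y-x\rangle+\|y-x\|^p,\qquad Q_2(y)=\langle w,y-s\rangle+\|y-s\|^p-b.$$

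Then $Q_1\ge a$ on $M(\bar t)$ and $Q_2\ge0$ on $M(t)$, while $Q_1(x)=0$ and $Q_2(s)\le a-\eta r^\kappa$.

The difference $D=Q_1-Q_2$ satisfies $D(x)\le0\le D(s)$, so it vanishes somewhere on the segment $[x,s]$. It is Lipschitz on $\mathbb R^n$ with constant $K_0r^{p-1}$, where $K_0$ depends only on $p$. This is clear for $p=1$. For $p>1$ it holds because $\|v-w\|\le r^{p-1}$ and the gradient of $\|\cdot\|^p$ is globally Hölder of order $p-1$. With $K=20K_0$ we obtain

$$|D(y)|\le K_0r^{p-1}(r+\|y-s\|)\le K\|y-s\|^p\quad\text{if }\|y-s\|\ge r/4.\tag{3.6}$$

Let $Q=Q_2+K\|\cdot-s\|^p$. On $M(\bar t)\setminus B(s,r/4)$ we have $Q\ge Q_1\ge a>Q(s)$. Hence $Q$ attains its minimum over $M(\bar t)$ at some $s'\in B(s,r/4)$, and $Q(s')\le a-\eta r^\kappa$. Define an objective, independent of the parameter, by

$$F=\chi_{x,r}\,Q_1+(1-\chi_{x,r})\,\big(Q+\|\cdot-s'\|^p\big).$$

We show that these objectives lie in one class for large $k$. Clearly $F(s')=Q(s')$. Let $y\in M(\bar t)$.

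- If $y\notin B(x,r/4)$, then $F(y)\ge F(s')+\|y-s'\|^p$.
- If $y\in B(x,r/4)$, then $F(y)\ge Q_1(y)\ge F(s')+\eta r^\kappa$ and $\|y-s'\|\le3r/2$.

Thus $S=\{s'\}$, and (F3) holds with $\rho=1/2$ and $c=\min\{1,\eta(2/3)^\kappa\}$. Condition (F2) is trivial. To check (F1), write

$$F=\big(Q+\|\cdot-s'\|^p\big)+\chi_{x,r}W,\qquad W=D-K\|\cdot-s\|^p-\|\cdot-s'\|^p.$$

The first summand is $p$-smooth on $U$, uniformly in $k$. On $B(x,r/2)$, the function $W$ is $O(r^p)$ by (3.6) and has Lipschitz constant $O(r^{p-1})$. If $p>1$, its gradient has Hölder constant $O(1)$. The $j$-th derivatives of $\chi_{x,r}$ are $O(r^{-j})$. By the product rule, $\chi_{x,r}W$ is therefore also $p$-smooth uniformly in $k$.

Finally, $F\ge0=F(x)$ on $M(t)\setminus B(x,r/4)$. So $F$ has a global minimizer $x'$ over $M(t)$ in $B(x,r/4)$. Both $x'$ and $s'$ tend to $\bar x$, and $\|x'-s'\|\ge r/2$, whereas $|t|^q=o(r)$. Hence $M$ is not $q$-stable. $\square$

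For convex feasible sets, it is enough to test the objectives $\|\cdot-z\|^2$.

**Corollary 1.** *Let $p=2$, $\kappa\ge2$ and $0<\theta\le1$. Suppose that $M$ is convex-valued and that the projections $\Pi_t$ onto $M(t)$ satisfy*

$$\|\Pi_t(z)-\Pi_{\bar t}(z)\|\le\beta|t|^\theta$$

*for $z$ near $\bar x$ and $t$ near $\bar t$ with $M(t)\neq\emptyset$. Then $M$ is $\theta/(\kappa-1)$-stable.*

*Proof.* Let $\Delta=\operatorname{dist}^2(\cdot,M(t))-\operatorname{dist}^2(\cdot,M(\bar t))$, so that $\nabla\Delta=2(\Pi_{\bar t}-\Pi_t)$. Put $z=x-v/2$ and $z'=s-w/2$. Then

$$\omega(M(\bar t);x,v)=\operatorname{dist}^2(z,M(\bar t))-\|z-x\|^2\le-\Delta(z).$$

Likewise $\omega(M(t);s,w)\le\Delta(z')$, and $\|z-z'\|\le\frac32\|x-s\|$. For small $\nu$ and $(t,x,s)$ near $(\bar t,\bar x,\bar x)$, this gives $G_t(x,s)\le3\beta|t|^\theta\|x-s\|$. Thus (3.4) holds with $q=\theta/(\kappa-1)$. $\square$

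For example, the projection onto $M(t)=\{x\mid Ax\le t\}$ is Lipschitz in $t$ on the domain of $M$ [18]. Corollary 1 then gives the order $1/(\kappa-1)$, even where $M$ is not l.s.c. In general this order cannot be exceeded, as $M\equiv\mathbb R$ and $f(x,t)=|x|^\kappa-tx$ show. The next example realizes all remaining orders down to $1/\kappa$.

**Example 1.** Let $p=2$, $\ell\ge\kappa\ge2$, $(\bar t,\bar x)=(0,0)$ and

$$M(t)=\{x\in\mathbb R^2\mid x_2\ge|x_1|^\ell,\ x_2\ge t\},\quad t\in\mathbb R.$$

*Then $M$ is $q$-stable if and only if $q\le q_\ell:=(1-1/\ell)/(\kappa-1)$.*

Indeed, $\psi(\xi)=\max\{t-|\xi|^\ell,0\}$ is bounded by $|t|$ and has Lipschitz constant at most $\ell|t|^{1-1/\ell}$. Apply Lemma 1(a) with $y=x-\psi(x_1)\mathbf e_2$ and $u=s+\psi(s_1)\mathbf e_2$. With $r=\|x-s\|$, this gives

$$G_t(x,s)\le\ell|t|^{1-1/\ell}r+|t|r+2t^2.$$

So (3.4) holds for $q=q_\ell$.

Conversely, let $t=a^\ell$ with $a\downarrow0$. Fix $\epsilon\in(0,1/2]$ with $\kappa\epsilon^{\kappa-1}<\ell\,2^{1-\ell}$, and put $\sigma=a-\epsilon t^{q_\ell}\ge a/2$. The objectives $x_2-|x_1|^\ell+|x_1-\sigma|^\kappa$ lie in one class, with $S=\{(\sigma,\sigma^\ell)\}$. Minimizing over $M(t)$ reduces to minimizing $\psi(x_1)+|x_1-\sigma|^\kappa$ over $x_1\ge0$. By the choice of $\epsilon$, this function decreases on $[0,a]$, and it increases afterwards. So the minimizer has $x_1=a$, and its distance from $S$ is at least $\epsilon t^{q_\ell}$. $\diamond$

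## 4 Hölder Calmness via Active Index Sets

We now specialize (1.1) to finitely many constraints,

$$M(t)=\{x\mid g_i(x,t)\le0\ (i\in I),\ g_i(x,t)=0\ (i\in E)\}.\tag{4.1}$$

Here each $g(\cdot,t)$ is continuous, and $g$ and $\nabla_xg$ are Lipschitz near $(\bar x,\bar t)$. Write $g_i(x)=g_i(x,\bar t)$ and $a_i=\nabla g_i(\bar x)$. We assume $g(\bar x)=0$, since inequalities inactive at $\bar x$ play no part in the arguments.

Throughout this section, MFCQ holds at $\bar x$. That is, $\sum_{I\cup E}\lambda_ia_i=0$ with $\lambda_i\ge0$ on $I$ forces $\lambda=0$. For right-hand side perturbations, MFCQ is equivalent to the assumptions on $M$ in [12, Thm. 1], see [12, Remark 1].

Let $\operatorname{res}(x,t)$ be the largest constraint violation in (4.1). By Robinson's stability theorem ([16], [3, Thm. 2.87]) and by compactness, respectively, there is $C$ such that for $(x,t)$ near $(\bar x,\bar t)$,

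$$\operatorname{dist}(x,M(t))\le C\operatorname{res}(x,t),\tag{4.2}$$

$$\|\lambda\|\le C\Big\|\sum_{I\cup E}\lambda_i\nabla g_i(x)\Big\|\quad\text{if }\lambda_i\ge0\text{ for }i\in I.\tag{4.3}$$

Let $\mathcal C=\{h\mid\langle a_i,h\rangle\le0\ (i\in I),\ \langle a_i,h\rangle=0\ (i\in E)\}$ be the linearized cone. For $A\subset I$, put

$$\operatorname{cl}A:=\{j\in I\mid\langle a_j,h\rangle=0\text{ for all }h\in\mathcal C\text{ with }\langle a_i,h\rangle=0\ \forall i\in A\}.$$

The sets with $A=\operatorname{cl}A$ are the index sets of the faces of $\mathcal C$. Clearly $A\subset\operatorname{cl}B$ implies $\operatorname{cl}A\subset\operatorname{cl}B$. By adding and scaling elements of $\mathcal C$, we find $h_A\in\mathcal C$ with

$$\langle a_i,h_A\rangle=0\quad(i\in\operatorname{cl}A),\qquad\langle a_i,h_A\rangle\le-1\quad(i\in I\setminus\operatorname{cl}A).\tag{4.4}$$

For $y\in M(\bar t)$, let $I(y)=\{i\in I\mid g_i(y)=0\}$, and define the *defect*

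$$\delta(y):=\max\{|g_j(y)|\mid j\in\operatorname{cl}I(y)\},\qquad\max\emptyset:=0.$$

The *face condition* requires that $\delta$ vanish near $\bar x$, that is,

$$\text{(FC)}\qquad I(y)=\operatorname{cl}I(y)\quad\text{for all }y\in M(\bar t)\text{ near }\bar x.$$

We need two auxiliary results. The first uses the standard variational argument for error bounds.

**Lemma 2.** *There is $C$ such that, for all $x$ near $\bar x$ and all $A\subset I$, some $y\in M(\bar t)$ satisfies*

$$\|y-x\|\le C\big(\operatorname{res}(x,\bar t)+\max_{i\in A}|g_i(x)|\big)\quad\text{and}\quad|g_j(y)|\le\delta(y)\ \ \forall j\in\operatorname{cl}A.$$

*Proof.* By (4.2) we may assume $x\in M(\bar t)$. Fix $\epsilon>0$ with $\epsilon\|h_B\|\le1/2$ for all $B\subset I$. The function $\Phi=-\sum_{i\in A}g_i$ is nonnegative on $M(\bar t)$. Hence $\Phi+\epsilon\|\cdot-x\|$ has a minimizer $y$ there, and $\epsilon\|y-x\|\le\Phi(x)$. This gives the first estimate, and $y$ is near $\bar x$.

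The multiplier rule [5, Thm. 6.1.1] and (4.3) yield uniformly bounded $\lambda_i$ and a vector $\zeta$ with $\|\zeta\|\le1$ such that

$$\sum_{i\in A}\nabla g_i(y)=\sum_{i\in I(y)\cup E}\lambda_i\nabla g_i(y)+\epsilon\zeta.$$

Multiplying by $h=h_{I(y)}$, we get $\sum_{i\in A}\langle a_i,h\rangle\ge-\frac12-O(\|y-\bar x\|)>-1$. By (4.4), $A\subset\operatorname{cl}I(y)$. Hence $\operatorname{cl}A\subset\operatorname{cl}I(y)$, which gives the second estimate. $\square$

**Lemma 3.** *Let $t_k\to\bar t$, $M(t_k)\ni x_k\to\bar x$ and $M(\bar t)\ni s_k\to\bar x$, with $r_k=\|x_k-s_k\|>0$ and $|t_k|=o(r_k)$. Put $\delta_k=\sup\{\delta(y)\mid y\in M(\bar t)\cap B(s_k,2r_k)\}$. Then, for some $C$ and along a subsequence,*

$$G_{t_k}(x_k,s_k)\le C\big(|t_k|r_k^{p-1}+\delta_k\big).$$

*Proof.* We omit the index $k$ except in $\delta_k$, and write $\tau=|t|$. By (4.2) and Lemma 1(a), $G_t(x,s)\le O(\tau)$. So we may assume that $\tau>0$ and $\delta_k=o(\tau)$. We shall find $h=O(\tau)$ such that

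$$\operatorname{res}(x-h,\bar t)+\operatorname{res}(s+h,t)=O(\tau r+\delta_k).\tag{4.5}$$

Then (4.2) gives points $y\in M(\bar t)$ and $u\in M(t)$ within $O(\tau r+\delta_k)$ of $x-h$ and $s+h$, and Lemma 1(a) yields the assertion.

*Construction of $h$.* For $i\in I$, the quotients $g_i(x)/\tau$ and $g_i(s)/\tau$ are bounded above. Along a subsequence, each of them is bounded or tends to $-\infty$. Put

$$A_1=\{i\in I\mid g_i(x)=O(\tau)\},\quad A_2=\{i\in I\mid g_i(s)=O(\tau)\},\quad J=A_1\cap A_2.$$

Lemma 2 gives $x^0\in M(\bar t)$ with $x^0=x+O(\tau)$ and $|g_j(x^0)|\le\delta_k$ for $j\in\operatorname{cl}A_1$. Hence $g_j(x)=O(\tau)$ for these $j$, so $A_1=\operatorname{cl}A_1$. In the same way we obtain $s^0=s+O(\tau)$ and $A_2=\operatorname{cl}A_2$.

Put $h^0=(x-x^0)-(s-s^0)$, $h_1=h_{A_1}$ and $h_2=h_{A_2}$. Let $R>0$ be a constant, chosen below. By (4.4), the two points

$$s^0+R\tau(2h_1+h_2)\quad\text{and}\quad s^0+R\tau(h_1+2h_2)$$

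satisfy $g_i<0$ for $i\in I\setminus J$ and large $k$, and $g_i=o(\tau)$ for $i\in J\cup E$. Lemma 2 with $A=J$ gives $s^1,s^2\in M(\bar t)$ within $o(\tau)$ of the first and the second point, respectively. At each of $x^0,s^0,s^1,s^2$ we then have $|g_i|\le\delta_k$ for $i\in J\cup E$. Define

$$h:=h^0+s^1-s^2=h^0+R\tau(h_1-h_2)+o(\tau).$$

*Indices $i\in J\cup E$.* If $z,z'\in B(s,2r)$ and $z-z'=O(\tau)$, then

$$g_i(z)-g_i(z')=\langle\nabla g_i(s),z-z'\rangle+O(\tau r).$$

Applied to the pairs $(x,x^0)$, $(s,s^0)$ and $(s^1,s^2)$, this gives $\langle\nabla g_i(s),h\rangle=g_i(x)-g_i(s)+O(\tau r+\delta_k)$. Therefore

$$g_i(x-h)=g_i(s)+O(\tau r+\delta_k),\qquad g_i(s+h)=g_i(x)+O(\tau r+\delta_k).$$

The gradient of $g_i(\cdot,t)-g_i$ is $O(\tau)$, so also $g_i(s+h,t)=g_i(x,t)+O(\tau r+\delta_k)$. Since $s\in M(\bar t)$ and $x\in M(t)$, these constraints obey (4.5).

*Indices $i\in I\setminus J$.* For large $k$ we have $g_i(x-h)<0$ if $i\notin A_1$, and $g_i(s+h,t)<0$ if $i\notin A_2$. In the remaining cases, (4.4) gives a constant $C_0$, independent of $R$, with

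$$g_i(x-h)\le(C_0-R)\tau+o(\tau)\quad(i\in A_1\setminus A_2),$$

$$g_i(s+h,t)\le(C_0-R)\tau+o(\tau)\quad(i\in A_2\setminus A_1).$$

Choosing $R>C_0$ proves (4.5). $\square$

**Theorem 3.** *Consider (4.1) under MFCQ.*

*(a) Let $f$ be admissible with $\bar x\in S$. If $\delta(y)=o(\operatorname{dist}^\kappa(y,S))$ as $y\to\bar x$ in $M(\bar t)$, then $\Psi$ is $q^*$-order calm at $(\bar t,\bar x)$.*

*(b) If (FC) holds, then $M$ is $q^*$-stable.*

*In particular, suppose that (FC) holds, $\bar x\in S$, $\nabla_xf$ is Lipschitz near $(\bar x,\bar t)$, and (F3) holds with $\kappa\ge2$. Then $\Psi$ is calm of order $1/(\kappa-1)$ at $(\bar t,\bar x)$, and properly calm if $\kappa=2$.*

*Proof.* (a) Otherwise there are $t_k\to\bar t$ and $\Psi(t_k)\ni x_k\to\bar x$ with $r_k=\operatorname{dist}(x_k,S)>k|t_k|^{q^*}$. Let $s_k\in S$ be nearest to $x_k$. Then (3.5) holds, and the hypothesis gives $\delta_k=o(r_k^\kappa)$. Theorem 1 and Lemma 3 yield $r_k^\kappa=o(r_k^\kappa)$ along a subsequence, a contradiction.

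(b) The sequences in Theorem 2 with $q=q^*$ satisfy (3.5), and $\delta_k=0$ for large $k$. Lemma 3, applied to a subsequence realizing the upper limit, gives (3.4). $\square$

**Remark 1.** Condition (FC) follows from LICQ and, more generally, from the constant rank condition [10]. The relaxed form in [14] suffices: for each $B\subset I$, the family $\{\nabla g_i(x)\mid i\in B\cup E\}$ has constant rank near $\bar x$.

To see this, let $j\in\operatorname{cl}A\setminus A$. By Farkas' lemma and Carathéodory's theorem,

$$-a_j=\sum_{i\in B_0\cup P}\beta_ia_i$$

with linearly independent $a_i$, where $E\subset B_0\subset A\cup E$, $P\subset I\setminus(A\cup\{j\})$, and $\beta_i>0$ on $P$. The constant rank theorem gives $g_j=\Theta(g_{B_0},g_P)$ near $\bar x$, with $\Theta(0)=0$ and $\Theta$ decreasing in the variables indexed by $P$. So $g_j(y)\ge0$ at nearby feasible points $y$ with $A\subset I(y)$. Hence $A$ is not an active index set near $\bar x$. A different use of faces in constant rank conditions is made in [2]. $\diamond$

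**Example 2.** Consider the constraints $x_1\le0$, $x_2\le0$ and $x_1+x_2+x_1x_3\le0$ at $\bar x=0\in\mathbb R^3$. The nearby active sets are $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2,3\}$. So MFCQ and (FC) hold, although the rank of the three gradients is not constant. For $F(x)=-x_1-x_2+\max\{x_3,0\}^2$, the set $S$ is a half-line and the multipliers are not unique. Theorem 3 gives proper calmness under all perturbations with $\nabla_xf$, $g$ and $\nabla_xg$ locally Lipschitz. $\diamond$

For the converse results we take $p=2$, $\kappa\ge2$ and right-hand side perturbations:

$$T=\mathbb R^{I\cup E},\qquad\bar t=0,\qquad g(x,t)=g(x)-t.\tag{4.6}$$

**Lemma 4.** *Let $A\subset I$ and $j\in\operatorname{cl}A$. There are $\lambda_i\ge0$ and $K>0$ such that $\Phi:=-\sum_{i\in A}\lambda_ig_i$ satisfies*

$$\Phi(x)+K\|x-\bar x\|^2\ge-g_j(x)\quad\text{for all }x\in M(0)\text{ near }\bar x.\tag{4.7}$$

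*Proof.* Farkas' lemma gives $-a_j=\sum_{I\cup E}\mu_ia_i-\sum_A\lambda_ia_i$, with $\lambda\ge0$ and $\mu_i\ge0$ on $I$. The $C^{1,1}$ function $\Phi+g_j+\sum\mu_ig_i$ and its gradient vanish at $\bar x$. So it is at least $-K\|x-\bar x\|^2$ nearby. Finally, $\sum\mu_ig_i\le0$ on $M(0)$. $\square$

**Theorem 4.** *Consider (4.1), (4.6) under MFCQ, with $p=2$ and $\kappa\ge2$.*

*(a) If $\delta(y)=o(\|y-\bar x\|^\kappa)$, then $\Psi$ is calm of order $1/(\kappa-1)$ at $(0,\bar x)$ for every admissible $f$ with $S=\{\bar x\}$.*

*(b) Otherwise there is an admissible $f$, independent of $t$ and with $S=\{\bar x\}$, for which $\Psi$ is not $q$-order calm at $(0,\bar x)$ for any $q>1/\kappa$.*

*Proof.* Part (a) is contained in Theorem 3. In case (b) there are $\eta>0$, a set $A$, an index $j\in\operatorname{cl}A$ and feasible points $y_k\to\bar x$ with

$$I(y_k)=A,\qquad r_k:=\|y_k-\bar x\|>0,\qquad-g_j(y_k)\ge\tau_k:=\eta r_k^\kappa.$$

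Take $\Phi$ and $K$ from Lemma 4. Passing to a subsequence, we may assume $r_{k+1}\le r_k/4$ and $8Kr_{k+1}^2<\tau_k$. The balls $B_k=B(y_k,r_k/4)$ are then disjoint. Define $f=\Phi+\psi$, where

$$\psi(x)=K\|x-\bar x\|^2+\sum_k\chi_{y_k,r_k}(x)\Big(\frac{\tau_k}2-K\|x-\bar x\|^2\Big).$$

The summands have disjoint supports. Since $\tau_k=O(r_k^2)$, their gradients are $O(r_k)$ and their Hessians are uniformly bounded. Hence $\psi\in C^{1,1}$.

On $B_k$, the value $\psi(x)$ is a convex combination of $K\|x-\bar x\|^2$ and $\tau_k/2$. So $\psi$ is coercive, positive away from $\bar x$, and bounded below near $\bar x$ by a positive multiple of $\|x-\bar x\|^\kappa$. As $\Phi\ge0$ on $M(0)$, the objective $f$ is admissible with $S=\{\bar x\}$.

Let $t_k=-\tau_k\mathbf e_j$. Then $y_k\in M(t_k)\subset M(0)$ and $f(y_k)=\tau_k/2$. So there is $x_k\in\Psi(t_k)$ with $f(x_k)\le\tau_k/2$, and $x_k\to\bar x$. Suppose that $\|x_k-\bar x\|<3r_k/4$ for some large $k$.

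- If $x_k$ lies in none of the balls, (4.7) gives $f(x_k)\ge\tau_k$.
- Otherwise $x_k\in B_l$ with $l>k$, and (4.7) gives $f(x_k)\ge\Phi(x_k)\ge\tau_k-4Kr_{k+1}^2>\tau_k/2$.

Both cases are impossible. Hence $\|x_k-\bar x\|\ge\frac34(|t_k|/\eta)^{1/\kappa}$ for large $k$. $\square$

When non-isolated minima are admitted and uniform constants are required, a small defect is no longer enough. It has to vanish.

**Theorem 5.** *Consider (4.1), (4.6) under MFCQ, with $p=2$ and any fixed $\kappa\ge2$. Then $M$ is $1/(\kappa-1)$-stable if and only if (FC) holds.*

*Proof.* Sufficiency is Theorem 3(b). Let $q=1/(\kappa-1)$, and suppose that $M$ is $q$-stable but (FC) fails. By Theorem 4(b), $\delta(y)\le\|y-\bar x\|^\kappa$ near $\bar x$.

Let $R$ run through a sequence tending to $0$, and put

$$\tau=\tfrac12\sup\{\delta(y)\mid y\in M(0)\cap B(\bar x,R)\}>0,\qquad r=(\tau/R)^q.$$

Choose $y\in M(0)\cap B(\bar x,R)$ with $\delta(y)\ge\tau$. Along a subsequence, $I(y)=A$ and $g_j(y)\le-\tau$ for fixed $A$ and $j\in\operatorname{cl}A$. From $Rr^{\kappa-1}=\tau\le\|y-\bar x\|^\kappa\le R^\kappa$ we get first $r\le R$, and then $r^\kappa\le\tau$. Thus

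$$r\le\|y-\bar x\|\le R,\qquad\tau\le\tau^q=R^qr=o(r).\tag{4.8}$$

*Step 1: a chain from $y$ to $\bar x$.* We construct points $z_0=y,z_1,\dots,z_N=\bar x$ in $M(0)\cap B(\bar x,R)$ with

$$\tfrac r2\le\|z_{l+1}-z_l\|\le2r,\qquad|g_i(z_l)|\le2\tau\ \ (i\in A),\qquad N\le3R/r.$$

Let $z_l$ be given with $\|z_l-\bar x\|\ge r/2$. If $\|z_l-\bar x\|\le2r$, put $z_{l+1}=\bar x$ and stop.

Otherwise let $\vartheta=r/\|z_l-\bar x\|$ and $x=z_l+\vartheta(\bar x-z_l)$. Since $g\in C^{1,1}$ and $g(\bar x)=0$, we have $g(x)=(1-\vartheta)g(z_l)+O(rR)$. Lemma 2 gives $z_{l+1}\in M(0)$ at distance $O(\tau+rR)$ from $x$, and this distance is at most $r/2$ for small $R$. Hence

$$r/2\le\|z_{l+1}-\bar x\|\le\|z_l-\bar x\|-r/2,$$

and $|g_i(z_{l+1})|\le\delta(z_{l+1})\le2\tau$ for $i\in A$. The process stops after at most $2R/r+1$ steps.

*Step 2: test objectives.* Take $\Phi$ and $K$ from Lemma 4, where $K$ may be enlarged, and put $F_z=\Phi+K\|\cdot-z\|^2$. Since $\Phi\ge0=\Phi(\bar x)$ on $M(0)$, the function $F_z$ has minimizers over $M(0)$, and each minimizer $s$ satisfies $\|s-z\|\le\|\bar x-z\|$.

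Let $z$ be near $\bar x$ with $K\|z-\bar x\|\le1$. By (4.3), the multipliers at $s$ are bounded independently of $K$. We can therefore fix $K$ so large that the Lagrangian minus $\|\cdot-s\|^2$ is convex on a fixed ball $U$ around $\bar x$. This function is stationary at $s$, so

$$F_z(x)\ge F_z(s)+\|x-s\|^2\quad\forall x\in M(0)\cap U.$$

Thus $s=s(z)$ is unique, and all $F_z$ with $z$ near $\bar x$ lie in one class.

Now let $z$ be a chain point. Define $t'$ by $t'_i=g_i(z)$ for $i\in A$ and $t'_i=0$ otherwise. Then $z\in M(t')$ and $\Phi\ge\Phi(z)$ on $M(t')$, so $z$ minimizes $F_z$ over $M(t')$.

Next let $t=-\tau\mathbf e_j$. Since $y\in M(t)\subset M(0)$ and $\Phi(y)=0$, the function $F_z$ has a minimizer $x(z)$ over $M(t)$, and $\|x(z)-z\|\le2R$. Stability, applied to $t'$ and to $t$, gives uniformly along the chain

$$\|z-s(z)\|+\|x(z)-s(z)\|=O(\tau^q)=o(r).\tag{4.9}$$

*Step 3: a large gap.* Put $H(z)=F_z(x(z))-F_z(s(z))\in[0,4KR^2]$. We have $H(y)=0$, and $H(\bar x)\ge\tau$ by (4.7). So two consecutive chain points $z,z'$ satisfy

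$$H(z')-H(z)\ge\tau/N\ge r^\kappa/3.$$

Let $x=x(z)$ and $s=s(z')$. By (4.9), $r/3\le\|x-s\|\le3r$ for small $R$. Also $\nabla F_z(x)-\nabla F_{z'}(s)=O(r)$. Hence, for a small fixed $\gamma>0$, the vectors $v=\gamma\nabla F_z(x)$ and $w=\gamma\nabla F_{z'}(s)$ are allowed in the definition of $G_t(x,s)$. For small $R$, Lemma 1(b) gives

$$\omega(M(0);x,v)\ge-\gamma H(z),\qquad\omega(M(t);s,w)\ge\gamma H(z').$$

Therefore $G_t(x,s)\ge\gamma r^\kappa/3$, while $|t|^q=o(\|x-s\|)$ by (4.8). This contradicts Theorem 2. $\square$

**Remark 2.** The necessity statements in Theorems 2 and 5 concern uniform constants over classes of objectives. For real analytic $g$ in the setting of Theorem 5, uniformity can be dropped if $\kappa$ is allowed to vary. Then (FC) holds if and only if, for every $\kappa\ge2$ and every admissible $f$ with $\bar x\in S$, the mapping $\Psi$ is calm of order $1/(\kappa-1)$ at $(0,\bar x)$.

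Indeed, suppose that (FC) fails. The curve selection lemma for semianalytic sets (see [4]) gives a feasible analytic arc issuing from $\bar x$ on which $I(y)=A\ne\operatorname{cl}A$. For $j\in\operatorname{cl}A\setminus A$, the function $g_j$ vanishes only to finite order along this arc. So Theorem 4(b) applies for some $\kappa$. $\diamond$
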